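# How Far Must a Smoother Look? A Dichotomy for Latent Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

A smoothing machine summarizes the past and the future by predictions about windows of $k$ steps. We ask how large a window smoothing requires when nothing is known about the dynamics except the number $n$ of states. For filtering through an invertible observation model, $O(\log n)$ steps suffice. For smoothing, we classify all finite observation models. If the model is noisy and invertible, the worst-case window is either polylogarithmic or polynomial in $n$, with nothing in between. A single-symbol condition, which we call *flatness*, decides which case holds. Exact predictive states do not evade the lower bounds. Assuming subexponential hardness of noisy parity, flatness also decides whether smoothing can be learned in quasi-polynomial time. Finally, for every invertible model, sliding windows asymptotically match all finite-state smoothing machines on every individual label sequence.

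## 1 INTRODUCTION

To smooth a time series is to estimate each hidden label from the observations on both sides of it. A reader resolves a blurred letter in this way, and a decoder corrects a corrupted symbol in this way. A basic design choice for such a system is how much context it should use.

The Smoothing Machine of Sun et al. [2016] makes this choice through a parameter $k$. Its forward and backward messages are predictions about the next and previous $k$ steps of a latent chain. Its analysis assumes that these predictions determine the latent beliefs, and its experiments mostly improve as $k$ grows. This suggests a question: without any observability or mixing assumption on the dynamics, how large must the window be?

The one-sided question is well understood. Sharan et al. [2018] showed that $O(\log n)$ past observations suffice, on average, to predict any hidden Markov model with $n$ states. Their proof uses the chain rule for entropy, which two-sided conditionals do not obey. Existing locality results for smoothers have constants that depend on the particular chain [Lember and Sova, 2021], or assume that conditional information decays [Hu et al., 2025]. The filter stability bounds of Golowich et al. [2023] require the entire latent state to be observable.

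We classify the worst-case window for every finite observation model. Our contributions are:

1. **A dichotomy.** For noisy invertible models the window is $(\log n)^{\Theta(1)}$ or $n^{\Theta(1)}$, according to an explicit criterion. Smoothing can therefore require exponentially more context than filtering.
2. **Lower bounds for predictive states.** They hold even if the smoother receives both exact $k$-step predictive states and combines them arbitrarily.
3. **A computational separation.** Noisy parity has been used to show that learning or predicting latent chains is hard [Mossel and Roch, 2005, Sharan et al., 2018, Han et al., 2024]. We show that smoothing is hard at constant accuracy over a fixed alphabet, where filtering is easy.
4. **An agnostic guarantee.** For invertible models, windows match every finite-state smoothing machine with no assumption on the labels.

The dichotomy is sensitive to the observation model. Suppose that labels lie in $\mathbb Z_3$ and the sensor adds one with probability $\theta\in(0,1)$. Filtering needs only $O(\log n)$ steps for every $\theta$. Smoothing needs a polylogarithmic window if $\theta\ne1/2$, and a polynomial window if $\theta=1/2$.

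## 2 PRELIMINARIES

An *$n$-state chain* is a time-homogeneous Markov chain $(a_t,s_t)_{t=1}^T$ with at most $n$ states. The label $a_t$ lies in a finite set $\mathcal A$, and $s_t$ is latent. Given the chain, the observations $x_t$ in a finite set $\mathcal X$ are independent, with laws $W(\cdot\mid a_t)$. Thus the latent state drives the labels, and each observation depends only on its label. Labels are visible in training and hidden at test time.

The *observation model* $W$ is fixed. We assume that it has at least two distinct rows, since otherwise the observations carry no information. We call $W$ *noiseless* if its rows have disjoint supports, and *noisy* otherwise. We call it *invertible* if its rows are linearly independent, that is, if

$$\gamma=\min_{v\ne0}\|vW\|_1/\|v\|_1>0 .$$

A smoother outputs a distribution $\hat p_t$ on labels and incurs the loss $\|\hat p_t-e_{a_t}\|_2^2\le2$, where $e_a$ is the indicator vector of $a$. Its *excess* over the optimal average loss is

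$$\frac1T\sum_{t=1}^T\mathbb E\,\|\hat p_t-P(a_t=\cdot\mid x_{1:T})\|_2^2 .$$

For a filter, replace $x_{1:T}$ by $x_{1:t}$. Windows are clipped to $[1,T]$.

**Definition (Smoothing window).** $K_W(n,\epsilon)$ is the least $k$ such that $P(a_t\mid x_{t-k:t+k})$ has excess at most $\epsilon$ for every $T$ and every $n$-state chain.

Our upper bounds apply to arbitrary label processes and depend only on

$$\mathcal I=\max_t I(a_{\le t};a_{>t}).$$

Information is measured in nats. An $n$-state chain has $\mathcal I\le\ln n$.

## 3 FLATNESS AND PREDICTIVE STATES

### 3.1 FLATNESS

Consider a single label $a$, with any prior, and its observation $x$. A *hint* is a finite random variable $u$ that is independent of $x$ given $a$. We regard the prior as part of the hint. The *gain* of the hint is

$$\Gamma=\mathbb E\,\|P(a=\cdot\mid u,x)-P(a=\cdot\mid x)\|_2^2 .$$

**Definition (Flatness).** A hint is *flat* if there are numbers $\lambda(u)$ such that $P(u\mid x)=\lambda(u)$ whenever $P(u,x)>0$. The model $W$ is *flat* if it has a flat hint with positive gain.

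For a flat hint, every observation that can occur gives the same support to the true value of $u$. The noise selects the rival explanations but does not change their total weight. When $u=a$, this says that the conditional information variance, which underlies channel dispersion [Polyanskiy et al., 2010], is zero.

### 3.2 PREDICTIVE STATES

With indicator features, the $k$-step predictive states of Sun et al. [2016] are

$$m_t=P(a_{t:t+k},x_{t:t+k-1}\mid x_{1:t-1}),\qquad v_{t+1}=P(a_{t+1-k:t+1},x_{t+1-k:t}\mid x_{t+1:T}).$$

Their machine outputs a function of $(m_t,v_{t+1},x_t)$. The *truncated* states condition only on the nearest $k-1$ observations on the relevant side.

**Lemma 3.1.** *For $k\ge1$, the posterior $P(a_t\mid x_{t-k+1:t+k-1})$ is a function of $x_t$ and the two truncated $k$-step predictive states.*

Hence an upper bound on the window also bounds the length of predictive messages that suffice for smoothing, without any observability assumption.

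## 4 ALGORITHM

### 4.1 WINDOW SMOOTHERS

Once a sufficient window is known, learning reduces to counting.

**Algorithm 1** Window Smoother

1. **Input:** $M$ independent labeled trajectories and a radius $k$.
2. For each $t$, count the occurrences of every value of $(a_t,x_{t-k:t+k})$.
3. **Return** the empirical conditional law of $a_t$ given its window, using the uniform law for unseen windows.

The expected excess of Alg. 1 exceeds that of the exact window posterior by at most

$$2\sqrt{|\mathcal A||\mathcal X|^{2k+1}/M}.\tag{1}$$

For fixed accuracy, the running time is therefore $T\,2^{O(k)}$. The same procedure with one-sided windows learns a filter.

### 4.2 DISCUSSION

Distant observations carry at most $2\mathcal I$ nats about an interval. Informally, so little information can change many labels only if competing explanations of the interval are nearly tied. Noise ordinarily breaks such ties, because their log-likelihood ratio fluctuates like a random walk. Flatness removes these fluctuations, so ties can persist.

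The comparison between boundary effects and bulk fluctuations comes from the study of random fields [Imry and Ma, 1975, Aizenman and Wehr, 1990]. The difficulty here is that the likelihood ratio need not be a sum of local terms. We find a scale at which its response to one observation is nearly local, and test it against local functions.

Passing from observations to labels by inverting $W$ is familiar from filtering theory [van Handel, 2009]. Our lower bounds adapt random trellis codes [Viterbi, 1967] and soft covering [Wyner, 1975].

## 5 THEORETICAL ANALYSIS

We begin with the classification. All proofs are in the Appendix.

**Theorem 5.1.** *For every $W$ there is $\epsilon_0>0$ with the following property. Fix $0<\epsilon<\epsilon_0$. There are $c,C>0$ such that, for all large $n$:*

| Observation model | Smoothing window |
|---|---|
| noiseless | $K_W(n,\epsilon)=0$ |
| noisy and not flat | $c\ln^2n\le K_W(n,\epsilon)\le(\ln n)^C$ |
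| flat and invertible | $n^c\le K_W(n,\epsilon)\le n^C$ |
| not invertible | $K_W(n,\epsilon)=\infty$ |

*Exactly one case applies. In the first three, $O(\log n)$ observations suffice for filtering.*

The upper bounds are special cases of the following result.

**Theorem 5.2.** *Consider any label process, and let $0<\epsilon<1$.*

*(a) If $W$ is invertible, filtering with excess at most $\epsilon$ is possible with radius $\lceil8\mathcal I/(\gamma\epsilon)^2\rceil$. Smoothing with excess at most $\epsilon$ is possible with radius*

$$\left(2\left\lceil\frac{16}{\gamma^2\epsilon}\right\rceil+1\right)^{\lfloor2\mathcal I/\epsilon\rfloor+1}.$$

*(b) If $W$ is not flat, radius $(\mathcal I+2)^{C}$ suffices for smoothing, where $C$ depends only on $W$ and $\epsilon$.*

Exact predictive states are computed from the entire past and future, so one might expect them to overcome a short window. In the worst case they do not.

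**Theorem 5.3.** *Let $W$ be noisy. There are $c,\epsilon_0>0$ such that, for all large $n$, some $n$-state chain has the following property. For every $1\le k\le c\ln^2n$, every smoother of the form*

$$\hat p_t=G_t(m_t,v_{t+1},x_{t-k:t+k})$$

*has excess at least $\epsilon_0$. If $W$ is flat, the range extends to $k\le cn^{1/25}$.*

We next allow arbitrary learning algorithms. In *learning parity with noise* (LPN) in dimension $d$, one must distinguish samples $(z,\langle\sigma,z\rangle\oplus e)$ from uniform samples. The fixed secret $\sigma$ and the fresh inputs $z$ are uniform in $\mathbb F_2^d$, and $e$ is a fresh Bernoulli$(1/8)$ bit. We count real arithmetic at unit cost.

**Theorem 5.4.** *Let $W$ be noisy. There is $\epsilon_0>0$ with the following property. Suppose a learner achieves expected excess at most $\epsilon_0$ on every $n$-state chain with $T\le n$, using time $\tau(n)$ for training and for smoothing one test sequence. Then LPN in dimension $d$ can be solved with advantage $\Omega(1/\log n)$ in expected time $\mathrm{poly}(n)\,\tau(n)$, where $n=2^{O(\sqrt d)}$. If $W$ is flat, one can take $n=d^{O(1)}$.*

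The algorithm of Blum et al. [2003] solves LPN in time $2^{O(d/\log d)}$. Assume that no algorithm achieves inverse-polynomial advantage in time $2^{O(\sqrt d)}$; hardness of this strength is used by Yu and Zhang [2016]. Then, at small constant accuracy, **smoothing is learnable in polynomial time exactly when $W$ is noiseless, and in quasi-polynomial time exactly when $W$ is not flat.** Filtering is learnable in polynomial time for every invertible $W$.

Finally, we drop all assumptions on the labels. A *finite-state smoothing machine* starts from fixed boundary messages and computes

$$\mu_{t+1}=F_f(\mu_t,x_t),\qquad \nu_t=F_b(\nu_{t+1},x_t),\qquad \hat a_t=G(\mu_t,\nu_{t+1},x_t).$$

**Theorem 5.5.** *Let $W$ be invertible. Fix an infinite label sequence, a finite output set, and a loss with values in $[0,1]$. Let $R_T$ be the expected average loss, on the first $T$ labels, of a machine whose messages each take at most $n$ values. Let $R_{T,k}$ be the least such loss of a time-invariant window rule of radius $k\ge3$. Then*

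$$\limsup_{T\to\infty}\,(R_{T,k}-R_T)\le\frac8\gamma\sqrt{\frac{\ln n}{\lfloor\log_3k\rfloor}} .$$

For known invertible $W$, the DUDE algorithm has vanishing expected regret against the best radius-$k_T$ rule whenever $k_T|\mathcal X|^{2k_T}=o(T/\log T)$ [Weissman et al., 2005, Theorem 1; see also Moon and Weissman, 2007]. Taking $k_T\to\infty$, Theorem 5.5 shows that DUDE asymptotically matches every finite-state smoothing machine. Weissman et al. [2007] obtained a universal filter with the corresponding guarantee against causal machines.

## 6 EXAMPLES

### 6.1 A SHARED OBSERVATION

Suppose that $W$ is invertible and some observation $x^*$ is possible under every label. For a flat hint, $P(u\mid x^*)=\lambda(u)$ for all $u$, so $\sum_u\lambda(u)=1$. This forces $P(u\mid x)=\lambda(u)$ for all $u$ and all possible $x$. Thus $u$ is independent of $x$, and by invertibility it is independent of $a$. Its gain is zero, so $W$ is not flat.

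### 6.2 SHORTLISTS

Suppose that the sensor returns a uniformly random set of $j$ candidates containing the true label, where $1<j<|\mathcal A|$. Under the uniform prior, the hint $u=a$ has $P(u\mid x)=1/j$ and positive gain. The model is also invertible: a vector summing to zero on every $j$-set has equal entries, and hence vanishes. Shortlists therefore require polynomial windows.

### 6.3 A BIASED CYCLE

Consider the model on $\mathbb Z_3$ from Sec. 1. Its determinant is $\theta^3+(1-\theta)^3>0$. At $\theta=1/2$ it is a shortlist model, and so is flat.

Conversely, suppose that it has a flat hint with positive gain. Any two labels share an observation, so by Sec. 6.1 the prior has full support. Flatness makes $P(x\mid u)$ proportional to $P(x)$ on its support. A value of $u$ that allows two labels allows all three observations. By invertibility, it leaves the prior unchanged and contributes no gain. Some value of $u$ must therefore determine the label.

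Let $\Lambda_a$ be the sum of $\lambda(u)$ over the values that determine label $a$. Since $\sum_uP(u\mid x)=1$, the sum $\Lambda_x+\Lambda_{x-1}$ does not depend on $x$. All three $\Lambda_a$ are thus equal and positive. Consequently,

$$\frac{P(x=a+1)}{P(x=a)}=\frac\theta{1-\theta}\quad\text{for every }a.$$

Multiplying around the cycle gives $\theta=1/2$.

## 7 CONCLUSION

Invertibility of the observation model ensures that a finite window suffices for smoothing. Flatness determines whether that window is polylogarithmic or polynomial in the number of states.

Our classification does not determine the exponents. In particular, the constant in Theorem 5.2(b) comes from compactness, and we do not know whether the exponent can always be taken to be two. We also leave open whether the exact triple $(m_t,v_{t+1},x_t)$ attains the polylogarithmic bound that its truncated version attains.

# APPENDIX

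## A BASIC FACTS

Write $L_t(Z)$ for the least expected squared loss in predicting $a_t$ from $Z$. For distributions $p,p'$ we have $\|p-p'\|_2^2\le\frac12\|p-p'\|_1^2$. Pinsker's inequality then gives

$$L_t(Z)-L_t(Z,U)=\mathbb E\|P(a_t\mid Z,U)-P(a_t\mid Z)\|_2^2\le I(a_t;U\mid Z).\tag{2}$$

For two joint laws $P,Q$ of a label and a variable $w$,

$$\sum_wP(w)\,\|P(\cdot\mid w)-Q(\cdot\mid w)\|_2^2\le2\|P-Q\|_1,\tag{3}$$

with undefined conditionals chosen arbitrarily. Indeed, the squared norm is at most the $\ell_1$ norm, so each summand is at most $\|P(\cdot,w)-Q(\cdot,w)\|_1+|P(w)-Q(w)|$.

An empirical law on $D$ cells has expected $\ell_1$ error at most $\sqrt{D/M}$. Together with (3) and the orthogonality of conditional expectation, this proves (1).

Suppose that $W$ is invertible and that $x_t$ has law $W(\cdot\mid a_t)$ given $(a_t,Z,U)$. Put $p=P(a_t\mid Z,U)$ and $p'=P(a_t\mid Z)$. Apply (3) to $p(a)W(x\mid a)$ and $p'(a)W(x\mid a)$, then use the definition of $\gamma$ and Pinsker's inequality:

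$$L_t(Z,x_t)-L_t(Z,x_t,U)\le\frac2\gamma\,\mathbb E\|pW-p'W\|_1\le\frac2\gamma\sqrt{2I(x_t;U\mid Z)}.\tag{4}$$

For an interval $J\ni t$, the observations outside $J$ can be generated from the labels outside $J$. Hence

$$L_t(x_J,a_{J^c})\le L_t(x_{1:T}).\tag{5}$$

We may pad a label sequence with a constant label. This leaves $\mathcal I$ unchanged, and the added observations are independent of everything else.

**Proof of Lemma 3.1.** Let $X$ and $Y$ be the left and right parts of the window. The truncated forward state determines the law of $(a_t,x_t,Y)$ given $X$. The backward state determines that of $(a_t,x_t,X)$ given $Y$.

Suppose that two possible windows $(X,x,Y)$ and $(X',x,Y')$ have the same states. Equality of the forward states shows that $(X',x,Y)$ is possible and has the same posterior as $(X,x,Y)$. Equality of the backward states shows that it has the same posterior as $(X',x,Y')$. ∎

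## B PROOF OF THEOREM 5.2(a)

Pad the labels in both directions, and define

$$A(j)=\frac1T\sum_{t\in\mathbb Z}I(a_{<t};x_{t:t+j-1}),\qquad B(j)=\frac1T\sum_{t\in\mathbb Z}I(a_{\le t},x_{t+1:t+j};a_{>t+j}).$$

Each summand is at most the label information across one cut, and fewer than $T$ cuts carry information. Both functions therefore take values in $[0,\mathcal I]$. The function $A$ is nondecreasing. Comparing terms at the same cut and using data processing shows that $B$ is nonincreasing.

**Filtering.** The time average of $I(x_t;a_{<t-j}\mid x_{t-j:t-1})$ is at most $A(j+1)-A(j)$. This is at most $\mathcal I/k$ for some $j<k$. Also, $L_t(x_{t-j:t},a_{<t-j})\le L_t(x_{1:t})$. By (4) and concavity, the excess is at most $(2/\gamma)\sqrt{2\mathcal I/k}$, as required. If $\mathcal I=0$, the labels are independent and radius zero suffices.

**Smoothing.** Let $J=[t-j,t+l]$, $U^-=a_{<t-j}$ and $U^+=a_{>t+l}$. The chain rule gives

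$$I(a_t;U^+\mid U^-,x_J)\le I(a_{\le t},x_{t+1:t+l};U^+)-I(U^-,x_J;U^+),$$

$$I(x_t;U^-\mid x_{J\setminus t})\le I(U^-;x_J)-I(U^-;x_{t-j:t-1}).$$

The first inequality uses that $x_{t-j:t}$ is independent noise given $a_{\le t}$. Starting from (5), remove $U^+$ by (2), and then remove $U^-$ by (4). The posterior given $x_J$ thus has excess at most

$$B(l)-B(j+l+1)+\frac2\gamma\sqrt{2\,[A(j+l+1)-A(j)]}.\tag{6}$$

Choose $l$ uniformly from $\{(2r+1)^i:0\le i<m\}$, and then $j$ uniformly from $\{l,3l,\dots,(2r-1)l\}$. Since $j+l+1\le j+2l\le(2r+1)l$, the differences of $B$ telescope and have mean at most $\mathcal I/m$. The intervals $[j,j+2l)$ are disjoint over all $mr$ choices, so the differences of $A$ have mean at most $\mathcal I/(mr)$.

Some choice therefore makes (6) at most

$$\frac{\mathcal I}m+\frac2\gamma\sqrt{\frac{2\mathcal I}{mr}}.$$

This is at most $\epsilon$ for $m=\lfloor2\mathcal I/\epsilon\rfloor+1$ and $r=\lceil16/(\gamma^2\epsilon)\rceil$. All the intervals $J$ lie within radius $(2r+1)^m$ of $t$. ∎

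## C PROOF OF THEOREM 5.2(b)

For a hint, define

$$\varphi=\frac{P(x\mid u)}{P(x\mid u)+P(x)},\qquad D=\mathbb E\,\mathrm{Var}(\varphi\mid u,a).$$

**Lemma C.1.** *If $W$ is not flat, then for every $\eta>0$ there is $C_\eta$ such that every hint satisfies $\Gamma\le\eta+C_\eta D$.*

*Proof.* Otherwise there is a sequence of hints with $\Gamma\ge\eta$ and $D\to0$. Represent a hint by the law $\rho$ of $p=P(a=\cdot\mid u)$ on the simplex, and let $\pi$ be its mean.

Let $\mathcal B(p)$ be the least squared loss in predicting $a$ from $x$ under prior $p$. It is continuous, being an infimum of uniformly Lipschitz functions. We have

$$\Gamma=\mathcal B(\pi)-\int\mathcal B\,d\rho,\qquad D=\int\Delta(p,\pi)\,\rho(dp),$$

where

$$\Delta(p,\pi)=\tfrac12\sum_{a,x,x'}p(a)W(x\mid a)W(x'\mid a)\,(\varphi(x)-\varphi(x'))^2,\qquad\varphi=\frac{pW}{pW+\pi W}.$$

The function $\Delta$ is continuous. Wherever a coefficient is positive, the relevant denominators are positive. Elsewhere a vanishing coefficient multiplies a bounded factor.

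A weak limit point $\rho$, with mean $\pi$, therefore has $\Gamma\ge\eta$ and is supported on the compact set $\{p:\Delta(p,\pi)=0\}$. By Carathéodory's theorem, a finitely supported law on that set has the same mean of $(p,\mathcal B(p))$. This gives a hint with $D=0$ and $\Gamma\ge\eta$.

For this hint, $P(u\mid x)=P(u)\varphi/(1-\varphi)$ is almost surely a function $\psi(u,a)$. Set $u'=(u,\psi(u,a))$. This is a hint, and it is almost surely a function of $(u,x)$. It therefore has the same gain. Moreover, $P(u'\mid x)=P(u\mid x)$ equals the second coordinate of $u'$. So $u'$ is flat, a contradiction. ∎

Fix integers $r\ge2$ and $m\ge1$, and put $k=r^m$. We may assume $T>k$. Pad the sequence to a multiple of $k$, which at most doubles its length. Averages below are over the padded sequence.

**Step 1: choosing a scale.** For $0\le i\le m$, partition time into consecutive blocks of length $r^i$. Let $J_i$ be the block containing $t$, and define

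$$\mathcal F_i^-=\sigma(x_{J_i\setminus t}),\qquad\mathcal F_i^+=\sigma(x_{\setminus t},a_{J_i^c}).$$

These are nested:

$$\mathcal F_0^-\subseteq\dots\subseteq\mathcal F_m^-\subseteq\mathcal F_m^+\subseteq\dots\subseteq\mathcal F_0^+.$$

Put

$$h_i=H(x_t\mid\mathcal F_{i-1}^-)-H(x_t\mid\mathcal F_i^-)+H(x_t\mid\mathcal F_i^+)-H(x_t\mid\mathcal F_{i-1}^+).$$

Then $\sum_{i=1}^mh_i\le\ln|\mathcal X|$. Fix a level $i$ at which the time average of $h_i$ is at most $(\ln|\mathcal X|)/m$.

**Step 2: local tests.** Let $\alpha_j$ and $\beta_j$ be the conditional laws of $x_t$ given $\mathcal F_j^+$ and $\mathcal F_j^-$. Write $\mathbf a$ for all the labels, and set

$$\varphi_j=\frac{\alpha_j(x_t)}{\alpha_j(x_t)+\beta_j(x_t)},\qquad g_j=\varphi_j-\mathbb E[\varphi_j\mid\mathbf a,x_{\setminus t}],\qquad\iota=\ln\frac{\alpha_i(x_t)}{\beta_i(x_t)}.$$

The law $\alpha_j$ does not depend on observations outside $J_j$. Hence $g_j$ is a function of $(\mathbf a,x_{J_j})$, and $|g_j|\le1$.

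We have $\iota=\ln(\varphi_i/(1-\varphi_i))$, and this function of $\varphi_i$ has slope at least four. Taking conditional covariances gives

$$\mathbb E[\iota g_i]\ge4\,\mathbb Eg_i^2 .$$

Since $p\ln^2p\le1$ on $[0,1]$, we also have $\mathbb E\iota^2\le\mathbb E\ln^2\alpha_i(x_t)+\mathbb E\ln^2\beta_i(x_t)\le2|\mathcal X|$.

Changing either argument of $\alpha/(\alpha+\beta)$ from $y$ to $y'$ changes its value by at most $|y-y'|/\max(y,y')$. Change the arguments one at a time, and average each resulting bound under the finer of its two conditional laws. Pinsker's inequality gives

$$\mathbb E(g_i-g_{i-1})^2\le\mathbb E|\varphi_i-\varphi_{i-1}|\le\mathbb E\|\alpha_i-\alpha_{i-1}\|_1+\mathbb E\|\beta_i-\beta_{i-1}\|_1\le2\sqrt{h_i}.$$

By Cauchy–Schwarz,

$$4\,\mathbb Eg_i^2\le\mathbb E[\iota g_{i-1}]+2\sqrt{|\mathcal X|}\,h_i^{1/4}.\tag{7}$$

**Step 3: the boundary limits the correlation.** Fix a level-$i$ block $J$, put $U=a_{J^c}$, and define

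$$f=\ln\frac{P(U\mid x_J)}{P(U)},\qquad f'=\ln\frac{P(U\mid a_J)}{P(U)}.$$

For $t\in J$, the difference $f-\iota$ is a function of $(U,x_{J\setminus t})$. Since $g_{i-1}$ is conditionally centered, $\mathbb E[\iota g_{i-1}]=\mathbb E[fg_{i-1}]$.

The chain rule at the two ends of $J$ gives $\mathbb Ef'=I(a_J;a_{J^c})\le2\mathcal I$. Direct summation shows that each of $e^{-f}$, $e^{-f'}$ and $e^{f-f'}$ has mean at most one. Subscripts $\pm$ will denote positive and negative parts. Using $y_+\le e^y$ and $y_+^2\le e^y$, we obtain

$$\mathbb Ef'_+\le2\mathcal I+1,\qquad\mathbb Ef_-^2\le1,\qquad\mathbb E(f-f')_+^2\le1.$$

Choose one position in each of the $r$ level-$(i-1)$ blocks of $J$, and let $S$ be the sum of their tests $g_{i-1}$. Given $\mathbf a$, these tests are independent and centered. Thus $\mathbb E[S^2\mid\mathbf a]\le r$ and $\mathbb E[S_+\mid\mathbf a]\le\sqrt r/2$. The variable $f'$ is a function of $\mathbf a$, and

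$$fS\le f'_+S_++(f-f')_+S_++f_-S_-.$$

It follows that

$$\mathbb E[fS]\le(\mathcal I+\tfrac12+\sqrt2)\sqrt r\le(\mathcal I+2)\sqrt r.$$

The positions of $J$ can be partitioned into such selections. Averaging (7) over time therefore yields

$$\operatorname{avg}_t\mathbb Eg_i^2\le\frac{\mathcal I+2}{4\sqrt r}+\frac{\sqrt{|\mathcal X|}}2\left(\frac{\ln|\mathcal X|}m\right)^{1/4}.\tag{8}$$

**Step 4: bounding the excess.** Conditional on $x_{J\setminus t}$, the variable $U$ is a hint for $a_t$. Its mean gain is $L_t(x_J)-L_t(x_J,U)$, and its mean value of $D$ is $\mathbb Eg_i^2$. By Lemma C.1 and (5), the radius-$k$ posterior has excess at most

$$2\bigl(\eta+C_\eta\operatorname{avg}_t\mathbb Eg_i^2\bigr),$$

where the factor two accounts for padding.

Take $\eta=\epsilon/4$. By (8), the excess is at most $\epsilon$ for a sufficiently large constant $m$ and $r=\lceil C'(\mathcal I+2)^2\rceil$, with $m$ and $C'$ depending only on $W$ and $\epsilon$. Then $k=r^m\le(\mathcal I+2)^C$. ∎

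## D A CRITICAL TRELLIS

Fix a hint with gain $\Gamma>0$. Every noisy model has one, namely $u=a$ under the uniform prior. If $W$ is flat, choose a flat hint. Let $\mathcal L_0$ and $\mathcal L_1$ be the least squared losses given $x$ and given $(u,x)$, so that $\mathcal L_0-\mathcal L_1=\Gamma$. Define

$$\lambda(u)=\exp\mathbb E[\ln P(u\mid x)\mid u],\qquad w(u,x)=\frac{P(u\mid x)}{\lambda(u)},\qquad V=\mathbb E\ln^2w(u,x).$$

Then $\ln w(u,x)$ has mean zero, and $V=0$ for a flat hint. Let $1/C_0$ be the least positive value of $P(u\mid x)$.

Build a multigraph with layers $0,\dots,N$, each having vertex set $\{0,1\}^b$.

* For every pair of vertices in consecutive layers and every symbol $u$, insert an independent Poisson$(2^{-b}\lambda(u))$ number of edges marked $u$.
* Add one *planted* path. Its vertices $y_0,\dots,y_N$ are independent and uniform. Its marks $u_1,\dots,u_N$ are independent with law $P(u)$.

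Let $\mathcal G$ record only the resulting edge counts. Draw $a_t\sim P(a\mid u_t)$ and $x_t\sim W(\cdot\mid a_t)$, independently over $t$. We call this stretch the *payload*, and write $h=(y_0,y_N)$.

Adding one to a Poisson variable multiplies its mass function by the count divided by the mean. Hence, given $\mathcal G$, the planted path has probability proportional to a product of edge factors, namely the counts times $P(u)/\lambda(u)$. It is therefore a Markov chain on the layers, and can be sampled by dynamic programming.

**Lemma D.1.** *Suppose that $\delta=34VN/b^2+2C_0N^22^{-b/2}\le1$. With probabilities averaged over $\mathcal G$:*

*(i) The word $u_{1:N}$ can be recovered from $(\mathcal G,x_{1:N},h)$ with error probability at most $\delta$.*

*(ii) For each $t$, every prediction of $a_t$ from $(\mathcal G,x_{1:N})$ has expected loss at least $\mathcal L_0-2\sqrt{2\delta}$.*

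*Proof.* Give an edge marked $u$ at step $j$ the weight $w(u,x_j)$, and multiply weights along paths. Let $w(J)$ be the weight of the planted path over an interval $J$. Let $E$ be the event that

$$2^{-b/2}\le w(J)\le2^{b/2}\quad\text{for every interval }J.$$

Kolmogorov's maximal inequality, at threshold $(b\ln2)/4$, gives $P(E^c)\le34VN/b^2$.

Condition on the planted path and $x_{1:N}$. The Poisson edges between two given adjacent-layer vertices have expected total weight $2^{-b}\sum_u\lambda(u)w(u,x_j)=2^{-b}$. The $2^b\times2^b$ matrix with these entries is idempotent, and different steps are independent. Thus the paths using only Poisson edges between two given vertices in distinct layers also have expected total weight $2^{-b}$.

(i) Decode by choosing the heaviest path from $y_0$ to $y_N$. Classify every competing path by its maximal intervals of non-planted edges. Relative to the planted weight, each such interval $J$ contributes the expected factor $2^{-b}/w(J)$, which is at most $2^{-b/2}$ on $E$. There are at most $N^2$ intervals. By Markov's inequality, the conditional error probability on $E$ is at most

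$$(1+2^{-b/2})^{N^2}-1\le2N^22^{-b/2}.$$

Adding $P(E^c)$ proves (i).

(ii) Let $P$ be the law of $(\mathcal G,x_{1:N},u_t)$. Let $Q$ have the same marginal on $(x_{1:N},u_t)$, together with an independent graph containing only Poisson edges.

Give edges at step $t$ the modified weight $\mathbf 1\{u=u_t\}/\lambda(u)$. The Poisson identity above, averaged over the planted path given $(x_{1:N},u_t)$, shows that

$$Z=\frac{dP}{dQ}=2^{-b}\sum_{\text{paths from layer }0\text{ to }N}\text{weight}.$$

The modification preserves the expected Poisson weights. It multiplies the planted weight at step $t$ by at most $C_0$.

Now classify paths by their maximal intervals $J_1,\dots,J_q$ of planted edges. If $q=0$, the expected contribution to $Z$ is one. Otherwise each of the $q-1$ interior gaps contributes $2^{-b}$, and a gap at either end contributes one. The expected contribution is therefore at most $\prod_iC_02^{-b}w(J_i)$. On $E$,

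$$\mathbb E[Z\mid\text{planted path},x_{1:N}]\le(1+C_02^{-b/2})^{N^2}\le\exp(C_0N^22^{-b/2}).$$

Jensen's inequality gives

$$\sum\sqrt{PQ}=\mathbb E_PZ^{-1/2}\ge P(E)\exp(-C_0N^22^{-b/2}/2)\ge1-\delta.$$

Hence $\mathrm{TV}(P,Q)\le\sqrt{2\delta}$. Append $a_t\sim P(a\mid u_t,x_t)$ to both laws. Under $Q$, every prediction has expected loss at least $\mathcal L_0$. Since the loss lies in $[0,2]$, (ii) follows. ∎

**Parameters.** Take $N=\lfloor c_0b^2\rfloor$ for a sufficiently small constant $c_0>0$. If $V=0$, take $N=\lfloor2^{b/5}\rfloor$ instead. In both cases, for large $b$,

$$2\delta+2\sqrt{2\delta}\le\Gamma/4.\tag{9}$$

**An auxiliary code.** Identify the bits $0,1$ with two labels whose rows differ. The greedy Gilbert–Varshamov construction gives, in time $2^{O(b)}$, a code

$$\mathrm{Enc}:\{0,1\}^{2b}\to\{0,1\}^\ell,\qquad\ell=C_1b,$$

with minimum distance at least $\ell/4$, for any sufficiently large integer $C_1$.

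The two rows remain distinct if each bit is first flipped with probability $1/8$. Let $\zeta<1$ bound their Bhattacharyya coefficient with and without these flips. Maximum-likelihood decoding has error at most $2^{2b}\zeta^{\ell/4}\le2^{-b}$ for large $C_1$. Adding a known binary vector to the codeword does not affect this bound.

## E PROOFS OF THEOREMS 5.3, 5.4 AND 5.1

**Proof of Theorem 5.3.** Given $\mathcal G$, draw a uniform key $\kappa\in\{0,1\}^{2b}$ and emit the labels

$$\mathrm{Enc}(\kappa),\qquad\text{payload},\qquad\mathrm{Enc}(\kappa\oplus h).$$

For large $b$ we have $T=N+2\ell\le2N$. The state stores the clock, the key, $y_0$, the current vertex and the label. This gives a time-homogeneous chain with at most $2^{5b}$ states.

A smoother that sees everything can decode both codewords, recover $h$, recover $u_{1:N}$, and output $P(a\mid u_t,x_t)$. By Lemma D.1(i), its expected loss at each payload position is at most $\mathcal L_1+2\delta+2^{2-b}$.

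Suppose that $[t-k,t+k]$ lies inside the payload. Given $\mathcal G$, each codeword separately is independent of the payload. The forward state conditions only on the first codeword, and the backward state only on the second. Thus $m_t$, $v_{t+1}$ and the window are all functions of $\mathcal G$ and the payload observations. Lemma D.1(ii) applies even if the combiner is chosen optimally for each $\mathcal G$.

By (9), the excess at each such position, averaged over $\mathcal G$, is at least $\Gamma/2$ for large $b$. For $k=\lfloor N/4\rfloor$, these positions form at least a quarter of the sequence. The excess elsewhere is nonnegative. Some $\mathcal G$ therefore forces excess at least $\Gamma/8$.

The inputs for smaller $k$ are functions of those for this $k$, so the same chain works for them. Take $b=\lfloor(\log_2n)/5\rfloor$. ∎

**Proof of Theorem 5.4.** We replace the one-time key by the LPN encryption of Gilbert et al. [2008]. Put $q=\lfloor N/\ell\rfloor$, and choose the least sufficiently large $b$ with $2bq\ge d$. Then $b=O(\sqrt d)$, and $b=O(\log d)$ in the flat case.

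For a matrix $\Sigma\in\mathbb F_2^{\ell\times d}$, define a chain as follows. Draw a uniform $z\in\mathbb F_2^d$, pad it with zeros, and split it into $q$ words of $2b$ bits. Emit

$$\mathrm{Enc}(z_1),\dots,\mathrm{Enc}(z_q),\qquad\text{payload},\qquad\mathrm{Enc}(h)\oplus\Sigma z\oplus e,$$

where $e$ has independent Bernoulli$(1/8)$ entries.

The words of $z$ can be drawn one at a time. The state then stores only the clock, the current word, the running value of $\Sigma z$, two vertices and the label. So $n=2^{O(b)}$ suffices, and $T\le3N\le n$.

Knowing $\mathcal G$ and $\Sigma$, a smoother can decode $z$, then $h$, and then $u_{1:N}$. Take $\epsilon_0=\Gamma/12$. The learner's expected loss at a uniformly random payload position is then at most

$$\mathcal L_1+2\delta+2(q+1)2^{-b}+\Gamma/4.\tag{10}$$

The reduction samples $\mathcal G$ once. From each sample $(z,\Sigma z\oplus e)$, it builds one trajectory in time $\mathrm{poly}(n)$, without knowing $\Sigma$. It trains the learner and runs it on a fresh trajectory. If the learner exceeds time $\tau(n)$ or gives an invalid output, the reduction substitutes the uniform prediction. It accepts with probability equal to half the loss at a random payload position.

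Suppose that $\Sigma z\oplus e$ is replaced by uniform bits. Given $\mathcal G$, the training data and the remainder of the test trajectory are then independent of the test payload. By Lemma D.1(ii), the expected loss is at least $\mathcal L_0-2\sqrt{2\delta}$. Equations (9) and (10) show that the two acceptance probabilities differ by at least $\Gamma/8$ for large $b$.

Finally, take $\Sigma$ uniform and replace its $\ell$ output bits by uniform bits one at a time. Two adjacent hybrids can be simulated from a single LPN challenge, by sampling the other rows of $\Sigma$ ourselves. Choosing the pair at random gives advantage at least $\Gamma/(8\ell)=\Omega(1/\log n)$. ∎

**Proof of Theorem 5.1.** If $W$ is noiseless, then $x_t$ determines $a_t$. Such a model is invertible and not flat.

Suppose that $W$ is not invertible. A vector $v\ne0$ with $vW=0$ sums to zero. Its normalized positive and negative parts are distinct priors $\pi_0,\pi_1$ with $\pi_0W=\pi_1W$. A uniform bit $u$ selecting the prior is a flat hint, since $P(u\mid x)=1/2$. Its gain $\Gamma$ is positive, since the two priors differ. Thus $W$ is flat, which shows that exactly one of the four cases applies.

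For such a model, draw $u$ once and announce it by repeating one of two labels with distinct rows. A header of constant length can be decoded with error probability at most $\Gamma/4$. After the header, emit independent labels from $\pi_u$. This chain has a constant number of states.

After the header, the full smoother has loss at most $\mathcal L_1+\Gamma/2$, with $\mathcal L_0,\mathcal L_1$ defined for this hint. A window that misses the header has optimal loss $\mathcal L_0$, because its other observations are independent of $(u,a_t,x_t)$. For every $k$, a sufficiently large $T$ gives excess at least $\Gamma/4$. Hence $K_W(n,\epsilon)=\infty$.

The remaining bounds follow from Theorems 5.2 and 5.3 and $\mathcal I\le\ln n$. ∎

## F PROOF OF THEOREM 5.5

View the labels, observations and messages from a uniformly random position in $[1,T]$. Choose a subsequence of horizons that attains the limit superior and along which all finite-dimensional laws converge. The limit is stationary. It obeys both message recursions, and on each finite interval its observations are generated from its labels by $W$. There are finitely many radius-$k$ rules, so it suffices to compare losses at time zero under this limit.

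For $l\ge1$, put $J=[-l,l]$, $z=x_{J\setminus0}$ and $S=(\mu_{-l},\nu_{-l})$. Define

$$\Phi_1(j)=-H(\nu_0\mid x_{0:j-1}),\quad\Phi_2(j)=I(\mu_0,\nu_0;x_{0:j-1}),\quad\Phi_3(j)=I(\mu_0,\nu_0;a_{0:j-1},x_{0:j-1}).$$

These functions are nondecreasing, and their total increase is at most $5\ln n$. Set

$$e_1=H(\nu_1\mid\nu_{-l},x_J),\qquad e_2=I(S;x_0\mid z),\qquad e_3=I(S;x_0\mid z,a_J).$$

We claim that $e_i\le\Phi_i(2l+1)-\Phi_i(l)$. For $i=2,3$, this follows from the chain rule and stationarity. For $i=1$, the message $\nu_{-l}$ is a function of $(\nu_1,x_J)$, so

$$e_1=H(\nu_1\mid x_J)-H(\nu_{-l}\mid x_J)\le H(\nu_1\mid x_{1:l})-H(\nu_{-l}\mid x_J).$$

Let $m=\lfloor\log_3k\rfloor$. Summing over $l=1,3,\dots,3^{m-1}$ gives an $l\le k$ for which

$$\bar e=e_1+e_2+e_3\le\frac{5\ln n}m.$$

The pair $(S,x_J)$ determines $\mu_0$. It also predicts $\nu_1$ with error probability at most $e_1$, because $1-\max p\le H(p)$. Some rule based on $(S,x_J)$ therefore has loss at most that of the machine plus $e_1$.

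Let $P$ be the law of $(z,S,a_0,x_0)$, and compare it with

$$P'=P(z,S,a_0)\,W(x_0\mid a_0),\qquad Q=P(z,S)\,P(a_0\mid z)\,W(x_0\mid a_0).$$

Since $x_0$ is independent of $(z,a_J)$ given $a_0$, we have

$$\mathrm{KL}(P\|P')=I(x_0;z,S\mid a_0)\le e_3.$$

Thus $\|P-P'\|_1\le\sqrt{2e_3}$. By the triangle inequality and Pinsker's inequality, the $(z,S,x_0)$-marginals of $P'$ and $Q$ differ by at most $\sqrt{2e_3}+\sqrt{2e_2}$ in $\ell_1$. Invertibility gives

$$\|P'-Q\|_1\le\gamma^{-1}\bigl(\sqrt{2e_2}+\sqrt{2e_3}\bigr).$$

As $\gamma\le1$, we obtain $\mathrm{TV}(P,Q)\le3\sqrt{\bar e/2}/\gamma$.

Under $Q$, the variables $(z,a_0,x_0)$ have their true law, and $S$ is independent of $a_0$ given $(z,x_0)$. So no rule using $S$ beats the best window rule under $Q$. The best window loss therefore exceeds the machine's loss by at most

$$\min(e_1,1)+\frac3\gamma\sqrt{\frac{\bar e}2}\le\frac8\gamma\sqrt{\frac{\ln n}m}.\qquad∎$$
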